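\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{innerass}{Assumption}
\newenvironment{Asmpt}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp rates for vanishing costs in the optimal switching of marked point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal switching among $m$ laws of a marked point process, with bounded kernels and rewards and an uncontrolled Brownian motion. The data may depend measurably on all past marks. They have two bounded derivatives in the time variables and in the current Brownian position. We determine the worst-case order of the loss caused by switching costs of size $\eps$. It is $\eps^{1/2}$ when the terminal reward may depend on the Brownian path, and $\eps^{2/3}$ without Brownian motion. It is $\min(\eps^{2/3},m^{1/4}\eps^{3/4})$ if, in addition, the data ignore the past jump times and have three bounded derivatives in the current time.

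In the same three classes, the worst loss from allowing only $n$ switches, over all sizes $\eps\le1$ of the costs, has order $n^{-1}$, $n^{-2}$ and $\min(n^{-2},mn^{-3})$. Further smoothness in time improves none of these rates. The third case rests on a quantitative form of the Davenport--Schinzel bound for upper envelopes.
\end{abstract}

\section{Introduction}

There are two standard ways of controlling the law of a marked point process. In intensity control the compensator may be changed at every instant at no cost; see \cite{Bre} and, for the BSDE approach, \cite{CF}. In the switching problem of Foresta \cite{For} the controller moves among $m$ compensators $\rho^i_t(e)\phi_t(de)dA_t$ and pays $c_t(i,j)$ for each move. Take $A_t=t$ and horizon $1$, and let $q$ be the compensated jump measure. The values of the switching problem then solve
\begin{equation}\label{system}
\begin{cases}
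Y^i_t=\xi+\int_t^1\big(f^i_s+\int_EU^i_s(e)(\rho^i_s(e)-1)\phi_s(de)\big)ds\\
\qquad\quad-\int_t^1\int_EU^i_s(e)\,q(ds\,de)-\int_t^1Z^i_s\,dW_s+K^i_1-K^i_t,\\
Y^i_t\ge\max_{j\ne i}(Y^j_t-c_t(i,j)),\\
\int_0^1\big(Y^i_t-\max_{j\ne i}(Y^j_t-c_t(i,j))\big)dK^i_t=0 .
\end{cases}
\end{equation}
This is the counterpart of the Brownian systems of \cite{HZ,HT}. It is solved in \cite{For} by a Picard iteration whose $n$-th step corresponds, as in \cite{CL,DHP}, to allowing at most $n$ switches.

We ask how far the two control problems are from each other. How much value is lost when every switch costs about $\eps$? How much is lost when only $n$ switches are available?

Convergence of switching systems as the costs vanish is classical \cite{EF,CE}. The best general rate we know of is $\eps^{1/3}$. It was proved by Barles and Jakobsen \cite{BJ} for diffusions and by Biswas, Jakobsen and Karlsen \cite{BJK} for jump diffusions. These results are Markovian and need coefficients that are Lipschitz in the state. They let the mode act on the diffusion, which we do not. For one-dimensional diffusion models, Dixit \cite{Dix} found inaction regions of width $\eps^{1/3}$. For deterministic systems, rates under an assumption on the accumulation of the optimal switching times are given in \cite{CGPT}. For a fixed positive cost, geometric convergence of iterations of the above type goes back to \cite{HJ}, with a ratio that degenerates as the cost vanishes.

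For Markov chains with finitely many states and actions, Miller \cite{Mil} proved that some optimal policy is piecewise constant in time. The loss is then $O(\eps)$, with a constant depending on the chain. Fearnley, Rabe, Schewe and Zhang \cite{FRSZ} build high order policies from piecewise polynomial approximations of the value. Their bounds on the number of pieces at high orders grow with the number of states. The loss from holding actions fixed between update times in jump control is studied in \cite{Zho}.

We answer both questions, up to constants, in three nested classes of non Markovian models with bounded data. The mark space is arbitrary, and no regularity in the marks is required. The regularity in time and in the Brownian position is specified in Section \ref{sec:frame}. The worst-case orders are as follows.
\begin{equation}\label{table}
\begin{array}{l|c|c}
\text{Past information in the data}&\pi(\eps)\ \text{(cost $\eps$)}&r(n)\ \text{($n$ switches)}\\ \hline
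\text{(W) marks, jump times, }W&\eps^{1/2}&n^{-1}\\
\text{(T) marks, jump times}&\eps^{2/3}&n^{-2}\\
\text{(H) marks}&\min(\eps^{2/3},m^{1/4}\eps^{3/4})&\min(n^{-2},mn^{-3})
\end{array}
\end{equation}
The constants do not depend on $m$, and the last column is uniform in $\eps$. In particular, $3/4$ is the exact exponent for time-homogeneous jump Markov decision processes on Borel spaces with bounded rates and rewards and a fixed number $m\ge2$ of actions.

The exponent $3/4$ arises as follows. Between jumps, the time derivative of the value is, up to sign, a maximum of Hamiltonians. Its third derivative is therefore a measure. Averaging over the next mark preserves this property. It gives nothing better, because a continuum of marks can place kinks at any time. The problem becomes that of following the maximum of $m$ functions whose third derivatives are dominated by one measure. We show that $O(n)$ switches achieve accuracy $m/n^3$ when $n\ge m$. For exact parabolas, Davenport and Schinzel \cite{DS} bound the number of changes of the maximizer by charging them to first and last appearances. Our main estimate bounds the total change of slope at all the remaining changes.

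Section \ref{sec:frame} contains the setting and the two main theorems. Section \ref{sec:ver} treats the problem without costs. The upper bounds are proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}. The deterministic result on envelopes is in the appendix.

\section{Framework and objectives}\label{sec:frame}

Let $E$ be a Borel space. A \emph{history} is a word $x=((t_1,e_1),\dots,(t_k,e_k))$, $k\ge0$, with letters in $[0,1]\times E$. The times need not be ordered, so each of them can be moved freely. We write $\varnothing$ for the empty word and $x\oplus(t,e)$ for $x$ with one letter appended. Let $\phi(x,de)$ be a probability kernel that depends only on the marks of $x$.

Under the reference probability $\Pb$, the times $T_n$ form a Poisson process of rate one. The marks $e_n$ are drawn successively from $\phi$, independently of the times. Let $X_t$ be the word of the points $(T_n,e_n)$ with $T_n\le t$. The associated random measure $p$ has compensator $\phi(X_{t-},de)dt$. Let $W$ be an independent $d$-dimensional Brownian motion, and let $(\mathcal F_t)$ be the augmented filtration of $p$ and $W$.

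The modes are $\mathcal J=\{1,\dots,m\}$, $m\ge2$. Fix $M\ge2$. The data are Borel functions
\[
\rho^i(t,x,z,e)\in[0,M],\qquad f^i(t,x,z)\in[-M,M],\qquad \xi(x,w)\in[-M,M].
\]
Here $z\in\mathbb R^d$ stands for the position $W_t$, and $w$ for the path of $W$ on $[0,1]$. We work under one of the following assumptions, each stronger than the one before.

\begin{Asmpt}{(W)}
For fixed marks and fixed $w$, the functions $\rho^i,f^i$ are $C^2$ in $(t,t_1,\dots,t_k,z)$ and $\xi$ is $C^2$ in $(t_1,\dots,t_k)$. Every partial derivative of order one or two is bounded by $M$.
\end{Asmpt}

\begin{Asmpt}{(T)}
Assumption (W) holds, and the data do not depend on $z$ or $w$.
\end{Asmpt}

\begin{Asmpt}{(H)}
Assumption (T) holds, and the data do not depend on $t_1,\dots,t_k$. Moreover $\rho^i,f^i$ are $C^3$ in $t$, with third derivatives bounded by $M$.
\end{Asmpt}

The costs are assumed to have a common order of magnitude.

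\begin{Asmpt}{(C)}
The processes $c_t(i,j)$ are progressive and $c_t(i,i)=0$. For some $\eps\in[0,1]$ we have $\eps\le c_t(i,j)\le M\eps$ whenever $i\ne j$.
\end{Asmpt}

A \emph{strategy} starting from mode $i$ is an adapted, right-continuous, $\mathcal J$-valued process $(a_t)_{0\le t<1}$ with finitely many jumps, where we set $a_{0-}=i$. It \emph{switches} at $t$ if $a_t\ne a_{t-}$. Put $\rho^a_t(e)=\rho^{a_{t-}}(t,X_{t-},W_t,e)$ and
\[
L^a_{s,t}=\prod_{s<T_n\le t}\rho^a_{T_n}(e_n)\,
\exp\Big(\int_s^t\!\!\int_E(1-\rho^a_u(e))\,\phi(X_{u-},de)\,du\Big).
\]
If $\mathcal N$ is the number of points in $(s,1]$, then $L^a_{s,t}\le3M^{\mathcal N}$. The local martingale $L^a_{s,\cdot}$ is thus a martingale. By Girsanov's theorem \cite{Jac,JS}, under $d\Pb^a=L^a_{0,1}d\Pb$ the measure $p$ has compensator $\rho^a_t(e)\phi(X_{t-},de)dt$, and $W$ is still an $(\mathcal F_t)$-Brownian motion.

The kernels may vanish, so $\Pb^a$ need not be equivalent to $\Pb$. For a stopping time $S\le1$ we use
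\[
\E^a_S[\,\cdot\,]=\E[L^a_{S,1}\,\cdot\mid\mathcal F_S].
\]
This version of $\E^a[\,\cdot\mid\mathcal F_S]$ is defined $\Pb$-a.s. It has the tower property and involves $a$ only on $[S,1)$.

The reward of a strategy is
\[
J(a)=\E^a\Big[\xi(X_1,W)+\int_0^1f^{a_t}(t,X_t,W_t)\,dt-\sum_{0\le t<1}c_t(a_{t-},a_t)\Big].
\]
Let $V^i$ be its supremum over the strategies starting from $i$. Let $V^{i,n}$ be the supremum over those with at most $n$ switches. Finally, let $V^*$ be the value of the intensity control problem, in which the costs are removed and $(a_{t-})$ is replaced by any predictable $\mathcal J$-valued process. For continuous costs obeying a strict triangle inequality, \cite{For} identifies $V^i$ with $Y^i_0$ in \eqref{system}. Our proofs do not use this.

\begin{teo}\label{main}
Assume (C) and one of (W), (T), (H). Let $\pi$ and $r$ be given by the corresponding line of \eqref{table}. There is a constant $C$, depending only on $M$ and $d$, such that for all $i\in\mathcal J$ and $n\ge1$
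\[
0\le V^*-V^i\le C\pi(\eps),\qquad 0\le V^i-V^{i,n}\le Cr(n).
\]
\end{teo}

\begin{teo}\label{sharp}
There is an absolute constant $c_0>0$ for which the following holds in each of the classes (W), (T), (H), with $M=2$ and for every initial mode $i$.
\begin{enumerate}
\item[(i)] For all $m\ge2$ and $\eps\in(0,1]$ there is a model, with all switches costing $\eps$, such that $V^*-V^i\ge c_0\pi(\eps)$.
\item[(ii)] For all $m\ge2$ and $n\ge1$ there is a model, with a constant cost in $(0,1]$, such that $V^i-V^{i,n}\ge c_0r(n)$.
\item[(iii)] There is a single model with $m=2$ such that, for every $\eps\in(0,1]$, the constant cost $\eps$ gives $V^*-V^i\ge c_0\pi(\eps)/\log^2(2/\eps)$.
\end{enumerate}
The data of these models do not depend on $t$ or $z$, and are affine in the jump times.
\end{teo}

\begin{rem}
Consider a time-homogeneous jump Markov decision process on a Borel space, with bounded rewards and rate measures $\lambda^i(y,de)$ of mass at most $\Lambda$. Take the successive states as marks and $\phi$ proportional to $\sum_i\lambda^i$. Then $\rho^i\le m\Lambda$. So (H) holds, with $M$ depending on $m$, even if the $\lambda^i$ are mutually singular. Class (T) contains semi-Markov models with smooth bounded hazard rates. It also contains self-exciting intensities $\psi_i(\sum_l\exp(t_l-t))$ with $\psi_i\ge0$ smooth and eventually constant.
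\end{rem}

From now on $C$ denotes a constant depending only on $M$ and $d$, which may change from line to line. In all three classes $r$ is nonincreasing, $r(1)=1$, and
\begin{equation}\label{doubling}
r(k)\le(n/k)^3\,r(n)\qquad(1\le k\le n).
\end{equation}

\section{Verification and regularity for the problem without costs}\label{sec:ver}

For a bounded Borel functional $\zeta$ of the path, let $(\W_t\zeta)(w)$ be its mean when $w|_{[0,t]}$ is continued by a Brownian motion. It is defined for every $w$, and $\W_s\W_t=\W_s$ for $s\le t$. We omit $w$ from the notation. Consider the Bellman equation
\begin{equation}\label{bellman}
v_t(x)=\W_t\Big[\xi(x)+\int_t^1G_s(x)\,ds\Big],\qquad G_t(x)=\max_iH^i_t(x),
\end{equation}
where
\begin{align*}
H^i_t(x)&=f^i(t,x,w_t)+\int_E\rho^i(t,x,w_t,e)\,U_t(x,e)\,\phi(x,de),\\
U_t(x,e)&=v_t(x\oplus(t,e))-v_t(x).
\end{align*}
The map $v_t\mapsto G_t$ is $2M$-Lipschitz in the supremum norm. By contraction in an exponentially weighted norm, \eqref{bellman} has a unique bounded Borel solution. The functions $v_t,U_t,H^i_t,G_t$ depend on $w$ only through $w|_{[0,t]}$ and are bounded by $C$. Define the \emph{regret}
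\[
R^i_t(x)=G_t(x)-H^i_t(x)\ge0,\qquad R^a_t=R^{a_t}_t(X_t).
\]
We first record the usual verification argument in the form of an identity.

\begin{prop}\label{verif}
We have $V^*=v_0(\varnothing)$, and for every strategy $a$
\begin{equation}\label{loss}
V^*-J(a)=\E^a\Big[\int_0^1R^a_t\,dt+\sum_{0\le t<1}c_t(a_{t-},a_t)\Big].
\end{equation}
\end{prop}

\begin{proof}
Put $S_0=0$ and $S_k=T_k\wedge1$. By \eqref{bellman},
\[
v_s(x)+\int_0^sG_t(x)\,dt=\W_s\Big[\xi(x)+\int_0^1G_t(x)\,dt\Big].
\]
Take $x=X_{S_k}$ and use the strong Markov property of $W$ under $\Pb^a$ at $S_k$ and at $S_{k+1}$. This gives
\[
\E^a\big[v_{S_{k+1}}(X_{S_k})-v_{S_k}(X_{S_k})\big]=-\E^a\int_{S_k}^{S_{k+1}}G_t(X_t)\,dt.
\]
The field $U_t(X_{t-},e)$ is bounded and predictable. The compensation formula gives
\[
\E^a\big[v_{S_{k+1}}(X_{S_{k+1}})-v_{S_{k+1}}(X_{S_k})\big]
=\E^a\int_{S_k}^{S_{k+1}}\big(H^{a_t}_t(X_t)-f^{a_t}(t,X_t,W_t)\big)dt.
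\]
Add the two identities and sum over $k$. Bounded convergence yields \eqref{loss} with $v_0(\varnothing)$ in place of $V^*$. The same computation applies, without costs, to any predictable control. Its regret vanishes if it selects the smallest maximizer of $H^i_t(X_{t-})$. Hence $V^*=v_0(\varnothing)$.
\end{proof}

We call \eqref{loss} the \emph{loss} of $a$. It is governed by the time regularity of the $H^i$, which we now study.

\begin{lemma}\label{lip}
Under (W), the functions $v_t(x)$, $H^i_t(x)$ and $G_t(x)$ are $C$-Lipschitz in each time coordinate of $x$.
\end{lemma}

\begin{proof}
Consider the pairs $x,x'$ that differ only in one time coordinate, by at most $h$. Appending the same letter to both preserves this relation, and $\phi(x,\cdot)=\phi(x',\cdot)$. Let $\delta(t)$ be the supremum of $|v_s(x)-v_s(x')|$ over these pairs, all paths and all $s\ge t$. Then
\[
|H^i_t(x)-H^i_t(x')|\le Ch+2M\delta(t),\qquad \delta(t)\le Ch+2M\int_t^1\delta(s)\,ds.
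\]
Gronwall's lemma concludes.
\end{proof}

\begin{prop}\label{reg}
Fix a history $x$ and write $H^i_t=H^i_t(x)$.
\begin{enumerate}
\item[(a)] Under (W) there is a non-anticipating functional $\Psi$, with $|\Psi|\le C$, such that for all $s\le t$ and all paths
\[
\max_i|\W_sH^i_t-H^i_s|+\W_s\max_i|H^i_t-H^i_s|^2\le\W_s\Psi_t-\Psi_s.
\]
\item[(b)] Under (T), $t\mapsto H^i_t$ is $C$-Lipschitz and $t\mapsto H^i_t+Ct^2$ is convex. The same holds for $G$.
\item[(c)] Under (H) there is a nonzero measure $\mu$ on $(0,1)$, of mass at most $C$, such that $\pm(H^i)'''\le\mu$ in the sense of distributions for every $i$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Write $\Delta$ for an increment from $s$ to $t$. By \eqref{bellman} and Lemma \ref{lip}, $|\W_s\Delta U|\le C(t-s)$. Since $(\Delta U)^2=\Delta(U^2)-2U_s\Delta U$, we get
\[
D:=t-s+\int_E\W_s(\Delta U)^2\,\phi(x,de)\le\W_s\Delta Q+C(t-s),
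\]
where $Q_t=\int_EU_t(x,e)^2\phi(x,de)$. If $g$ is $f^i$ or $\rho^i$, evaluated at $(t,x,w_t)$, then (W) gives
\[
|\W_s\Delta g|\le C(t-s),\qquad|\Delta g|\le C(t-s+|\Delta w|).
\]
Now $\Delta(\rho^iU)=\rho^i_s\Delta U+U_s\Delta\rho^i+\Delta\rho^i\Delta U$. Bounding the last product by the sum of the two squares gives $|\W_s\Delta H^i|\le CD$. We also have
\[
\max_i|\Delta H^i|\le C(t-s+|\Delta w|)+M\int_E|\Delta U|\,\phi(x,de),
\]
so $\W_s\max_i|\Delta H^i|^2\le CD$. It suffices to take $\Psi_t=C(Q_t+Ct)$.

(b) Here $v$ is deterministic and $C$-Lipschitz in $t$. By Lemma \ref{lip}, so are $U$, $H^i$ and $G$. In particular $\partial_tv=-G$ is $C$-Lipschitz in $t$ and in each time coordinate of $x$.

For a function $g$ of one variable put $\Delta^\pm g=g(\cdot\pm h)-g$ and $\Delta^2g=\Delta^+g+\Delta^-g$. We use the relations
\begin{equation}\label{prod}
\begin{gathered}
\Delta^2(gu)=g\,\Delta^2u+u\,\Delta^2g+\Delta^+g\,\Delta^+u+\Delta^-g\,\Delta^-u,\\
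\Delta^2\max_ig_i\ge\min_i\Delta^2g_i .
\end{gathered}
\end{equation}
Rewrite \eqref{bellman} so that $v$ appears with nonnegative coefficients:
\begin{gather*}
v_t(x)=\mathrm e^{-M(1-t)}\xi(x)+\int_t^1\mathrm e^{-M(s-t)}\max_iF^i_s(x)\,ds,\\
F^i_s(x)=f^i+\int_E\big[\rho^i\,v_s(x\oplus(s,e))+(M-\rho^i)\,v_s(x)\big]\phi(x,de).
\end{gather*}
Let $\Delta^2$ act on a time coordinate of the history. Let $\gamma(t)$ be the supremum of the negative part of $\Delta^2v_s(x)$ over $s\ge t$ and over all histories and coordinates for which it is defined. By \eqref{prod} and Lemma \ref{lip}, $\Delta^2F^i_s\ge-Ch^2-M\gamma(s)$. Thus $\gamma(t)\le Ch^2+M\int_t^1\gamma(s)ds$, and so $\gamma\le Ch^2$.

Next put $\Phi(t,s)=v_t(x\oplus(s,e))$. The second difference of $t\mapsto\Phi(t,t)$ equals
\begin{multline*}
\Phi(t,t+h)+\Phi(t,t-h)-2\Phi(t,t)\\
+\int_0^h\big[\partial_1\Phi(t+u,t+h)-\partial_1\Phi(t-u,t-h)\big]du\ \ge\ -Ch^2.
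\end{multline*}
Since $t\mapsto v_t(x)$ has a Lipschitz derivative, $\Delta^2U\ge-Ch^2$ in the variable $t$. As $\rho^i\ge0$, \eqref{prod} gives $\Delta^2H^i\ge-Ch^2$. Together with continuity this proves the convexity of $H^i_t+Ct^2$. Both properties pass to the maximum $G$.

(c) By uniqueness in \eqref{bellman}, $v_t(x)$ does not depend on the times in $x$, so we write $x\oplus e$. Then $\partial_tU_t(x,e)=G_t(x)-G_t(x\oplus e)$. By (b), the functions $U,U',U''$ are bounded by $C$. Also $G''$ is a measure with $G''\ge-C\,dt$, whence $|G''|\le G''+C\,dt$. The Leibniz rule gives
\[
\pm(\rho^iU)'''\le M\,G''(x)+M\,G''(x\oplus e)+C\,dt.
\]
Integrate against a nonnegative test function and against $\phi$. For $C$ large enough we get $\pm(H^i)'''\le\Xi''$, where
\[
\Xi(t)=MG_t(x)+M\int_EG_t(x\oplus e)\,\phi(x,de)+Ct^2
\]
is strictly convex. Since $\Xi$ is Lipschitz, $\mu=\Xi''$ has mass at most $C$.
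\end{proof}

\section{Construction of strategies with few switches}\label{sec:up}

We first choose modes for a frozen history. A \emph{rule} is a Borel map $b_t(x,w)\in\mathcal J$ that depends on $w$ only through $w|_{[0,t]}$ and is a right-continuous step function of $t\in[0,1)$.

\begin{prop}\label{rule}
In each of the three classes, for every integer $k\ge1$ there is a rule $b$ such that, for all $s$, $x$ and $w$,
\[
\W_s\big[\#\{\text{jumps of $b(x)$ in $(s,1)$}\}\big]\le Ck,\qquad
\W_s\int_s^1R^{b_t(x)}_t(x)\,dt\le Cr(k).
\]
\end{prop}

\begin{proof}
We omit $x$, and break ties in favour of the smallest index.

\emph{Class (W).} Decisions are taken at the times $s_l=l/k^2$. At $s_0$ choose a maximizer of $H^i$. At a later $s_l$ keep the current mode if its regret is at most $1/k$, and otherwise move to a maximizer.

We count the switches as in Doob's upcrossing inequality. By Proposition \ref{reg}(a), $\Psi$ and all the $H^i+\Psi$ are submartingales. A switch increases the Hamiltonian of the current mode by more than $1/k$. The bounded sequence $Z_l=H^{b_{s_l}}_{s_l}+\Psi_{s_l}$ therefore satisfies
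\[
\W_{s_l}Z_{l+1}-Z_l\ge k^{-1}\,\W_{s_l}\ind_{\{\text{switch at }s_{l+1}\}}.
\]
Summing over $s_l\ge s$ gives the first bound, since at most one further switch lies in $(s,1)$.

For $t\in[s_l,s_{l+1})$ the regret is at most $1/k+2\max_i|H^i_t-H^i_{s_l}|$. Moreover
\[
\W_{s_l}\int_{s_l}^{s_{l+1}}\max_i|H^i_t-H^i_{s_l}|^2dt\le k^{-2}\big(\W_{s_l}\Psi_{s_{l+1}}-\Psi_{s_l}\big).
\]
Apply $\W_s$ and sum over $s_l\ge s$. The right side telescopes to at most $Ck^{-2}$. By the Cauchy--Schwarz inequality these cells contribute at most $C/k$ to the regret. The cell containing $s$ contributes at most $Ck^{-2}$.

\emph{Class (T).} Divide $[0,1)$ into $k$ equal cells. On a cell $I$ with midpoint $u$, use a mode $i$ that maximizes $H^i_u$. Let $\Theta(t)=G_t+Ct^2$, with the constant of Proposition \ref{reg}(b). Both $\Theta$ and $\Theta-R^i$ are convex, and $R^i_u=0$. For $0<h<1/(2k)$ it follows that
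\[
R^i_{u+h}+R^i_{u-h}\le\Theta(u+h)+\Theta(u-h)-2\Theta(u)\le h\,\Theta''(\operatorname{int}I).
\]
Integrate in $h$ and sum over the cells. The total regret is at most $\Theta''((0,1))/(8k^2)$. This is at most $Ck^{-2}$ because $\Theta$ is Lipschitz.

\emph{Class (H).} For $k<m$ use the previous rule. For $k\ge m$, combine Proposition \ref{reg}(c) with Theorem \ref{envelope}. For each $x$ we obtain a step function with at most $16k$ pieces and total regret strictly below $Cm/k^3$. Its jump times may be taken rational. There are countably many such step functions, and the total regret of each is Borel in $x$. Taking the first one that satisfies the bound defines a rule.
\end{proof}

A \emph{continuation} of a strategy from a stopping time $S$ is a strategy with the same initial mode that agrees with it on $[0,S)$. The next result bounds the number of switches on every path.

\begin{prop}\label{budget}
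Let $n\ge1$ and let $S\le1$ be a stopping time. Every strategy has a continuation $a$ from $S$ with at most $n$ switches in $[S,1)$ and
\[
\E^a_S\int_S^1R^a_t\,dt\le Cr(n).
\]
\end{prop}

\begin{proof}
\emph{Step 1.} Let $b$ be the rule of Proposition \ref{rule} and put $a_t=b_t(X_t,W)$ for $t\ge S$. Let $x_0,\dots,x_{\mathcal N}$ be the values of $X$ on $[S,1]$. The number of switches in $[S,1)$ and the total regret are bounded, respectively, by
\[
\sum_{l=0}^{\mathcal N}\big(1+\#\{\text{jumps of $b(x_l)$ in $(S,1)$}\}\big),
\qquad\sum_{l=0}^{\mathcal N}\int_S^1R^{b_t(x_l)}_t(x_l)\,dt.
\]
Under $\Pb$, given $\mathcal F_S$, the future points are independent of the future increments of $W$, and $\mathcal N$ is Poisson with mean at most $1$. Since $L^a_{S,1}\le3M^{\mathcal N}$, we may integrate first over $W$ and then over the points. This gives an integer $C_1=C_1(M,d)$ such that
\[
\E^a_S\big[\#\{\text{switches in }[S,1)\}\big]\le C_1k,\qquad \E^a_S\int_S^1R^a_t\,dt\le C_1r(k).
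\]

\emph{Step 2.} Put $n_j=16C_12^j$. We find numbers $\beta_j$ such that, from any stopping time, conditional regret at most $\beta_j$ can be achieved with at most $n_j$ switches. Never switching gives $\beta_0=C$.

Given $\beta_j$, follow Step 1 with $k=2^j$. Let $S'$ be the time of its $(n_j+1)$-th switch in $[S,1)$, with $S'=1$ if there is none. From $S'$ on, use instead the continuation with at most $n_j$ switches. The total is at most $n_{j+1}$ switches. The density $L_{S,S'}$ is unchanged, and by Markov's inequality $\{S'<1\}$ has conditional probability at most $1/16$. So we can take
\[
\beta_{j+1}=C_1r(2^j)+\beta_j/16 .
\]
By \eqref{doubling}, the ratios $\gamma_j=\beta_j/r(2^j)$ satisfy $\gamma_{j+1}\le8C_1+\gamma_j/2$, and so are bounded. For $n_j\le n<n_{j+1}$, \eqref{doubling} now gives $\beta_j\le Cr(n)$. For $n<n_0$ it suffices never to switch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
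By \eqref{loss} and Proposition \ref{budget} with $S=0$,
\begin{equation}\label{both}
0\le V^*-V^i\le V^*-V^{i,n}\le Cr(n)+M\eps n.
\end{equation}
This settles the case $\eps=0$, so let $\eps>0$. Take for $n$ the least integer not below $\eps^{-1/2}$, $\eps^{-1/3}$ or $(m/\eps)^{1/4}$, as appropriate. We obtain $V^*-V^i\le C\pi(\eps)$.

For the second estimate, let $\nu$ be the least positive integer with $r(\nu)\le\eps\nu$. Then $\eps\nu\le16r(\nu)$. This is clear for $\nu=1$, and otherwise
\[
\eps\nu\le2\eps(\nu-1)<2r(\nu-1)\le16r(\nu).
\]
If $n<2\nu$, then $\eps n\le32r(\nu)\le256r(n)$ and \eqref{both} suffices. Assume therefore that $n\ge2\nu$.

By Proposition \ref{budget}, from any stopping time there is a continuation with at most $\nu$ switches whose conditional loss, costs included, is at most $\Lambda=C_2\eps\nu$, where $C_2=C_2(M,d)\ge1$. Let $a$ be any strategy from $i$ with finite loss. Denote its switching times by $\theta_1,\theta_2,\dots$, set equal to $1$ when none remain. Define
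\begin{gather*}
\ell_k=\E^a_{\theta_k}\Big[\int_{\theta_k}^1R^a_t\,dt+\sum_{\theta_k\le t<1}c_t(a_{t-},a_t)\Big],\\
B_k=\{\theta_k<1,\ \ell_1\le\Lambda,\dots,\ell_k\le\Lambda\}\in\mathcal F_{\theta_k}.
\end{gather*}
Put $L=\lceil2C_2\nu\rceil$. On $B_{k+L}\subset B_k$ the costs paid from $\theta_k$ on are at least $L\eps$. Hence
\[
L\eps\,\Pb^a(B_{k+L})\le\E^a[\ell_k\ind_{B_k}]\le\Lambda\,\Pb^a(B_k),
\]
and so $\Pb^a(B_{k+L})\le\Pb^a(B_k)/2$.

Let $n'=n-\nu+1$ and $\kappa=\min\{k:\ell_k>\Lambda\}\wedge n'$. From the stopping time $S=\theta_\kappa$ on, replace $a$ by the continuation above. The new strategy switches at most $n'-1+\nu=n$ times. The expected loss before $S$ is unchanged. On $\{S<1\}\setminus B_{n'}$ we have $\ell_\kappa>\Lambda$, so the replacement is an improvement there. The loss thus increases by at most
\[
\Lambda\,\Pb^a(B_{n'})\le\Lambda\,2^{-\lfloor(n-\nu)/L\rfloor}
\le Cr(n)\,(n/\nu)^3\exp\Big(-\frac n{C\nu}\Big)\le Cr(n).
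\]
Here we used $\Lambda\le Cr(\nu)$ and \eqref{doubling}. Taking the supremum over $a$ completes the proof.
\end{proof}

\section{Optimality of the rates}\label{sec:low}

In this section $c$ denotes a positive absolute constant. We say that a model has \emph{$N$ blocks of size $\eta$} if two conditions hold.
\begin{itemize}
\item At the empty history, $\int_E\rho^i\,d\phi=1$ for every mode $i$.
\item There are $N$ disjoint open intervals in $(0,1)$, called blocks, and an event $B\in\sigma(W)$ with $\Pb(B)\ge1/4$. On $B$ we have $\int_IR^i_t(\varnothing)\,dt\ge\eta$ for every block $I$ and every mode $i$.
\end{itemize}

\begin{lemma}\label{blocks}
In such a model, if every switch costs $\eps$, then
\[
V^*-V^i\ge\frac N{12}\min(\eps,\eta),\qquad V^*-V^{i,n}\ge\frac{N\eta}{24}\quad\text{for }n\le N/2.
\]
\end{lemma}

\begin{proof}
On $B\cap\{T_1>1\}$ we have $L^a_{0,1}=1$ for every $a$. This event therefore has $\Pb^a$-probability at least $1/12$. On it, each block contains a switch or contributes regret at least $\eta$. Both bounds follow from \eqref{loss}.
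\end{proof}

\begin{prop}\label{examples}
In each class, for all $m\ge2$ and $N\ge1$, there is a model with $M=2$ that has $N$ blocks of size $c\,r(N)/N$. Its data do not depend on $t$ or $z$ and are affine in the jump times.
\end{prop}

\begin{proof}
We may assume $N\ge2$, since a block can be discarded. In the first two constructions, modes $3,\dots,m$ are copies of mode $2$.

\emph{Class (W).} Divide $[0,1]$ into $4N$ equal intervals and put $\alpha=1/(2N)$. For $1\le l\le2N$, let $A_l$ be an event of probability $\alpha$ determined by the increment of $W$ over interval number $2l-1$. Let $B$ be the event that no $A_l$ occurs, so that $\Pb(B)\ge1/4$. Put $\delta=\alpha/(2-\alpha)$. Define $\zeta=(-1)^l$ if $A_l$ is the first of these events to occur, and $\zeta=-\delta$ on $B$. Since $\alpha-(1-\alpha)\delta=\delta$, backward induction shows that on $B$
\[
\W_t\zeta=(-1)^{l+1}\delta\qquad\text{throughout interval number }2l.
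\]
Take $E=\{-1,1\}$, $\phi$ uniform, $\rho^1=1+e$, $\rho^2=1-e$ and $f^i=0$. Let $\xi=e_1\zeta$ for nonempty histories and $\xi=0$ at $\varnothing$. Then $v_t(x)=e_1\W_t\zeta$ for $x\ne\varnothing$, so
\[
H^1_t(\varnothing)-H^2_t(\varnothing)=2\,\W_t\zeta.
\]
On $B$, each block $((j-1)/N,j/N)$ contains two intervals of length $1/(4N)$ on which this difference equals $2\delta$ and $-2\delta$. We can take $\eta=\delta/(2N)\ge1/(8N^2)$.

\emph{Class (T).} Take $E=[0,1]\times\{-1,1\}$ with $\phi$ uniform, and write $e=(y,\sigma)$. Let
\[
h(t)=\frac{\sin^3(\omega t)}{9\omega^2},\qquad\omega=4\pi N.
\]
Then $h(0)=h'(0)=0$ and $|h''|\le1$. Put $\xi=0$. At the empty history let $f^i=0$, $\rho^1=1+\sigma h''(y)$ and $\rho^2=1-\sigma h''(y)$. At all other histories let $\rho^i=0$, $f^1=(t_1-y_1)\ind_{\{\sigma_1=1\}}$ and $f^2=0$.

For $x\neq\varnothing$ we get $v_t(x)=(1-t)(t_1-y_1)^+\ind_{\{\sigma_1=1\}}$. Therefore
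\[
H^1_t(\varnothing)-H^2_t(\varnothing)=(1-t)\int_0^t(t-y)h''(y)\,dy=(1-t)h(t).
\]
The $N$ periods of $h$ in $(0,1/2)$ are blocks of size $cN^{-3}$.

\emph{Class (H).} Keep the same $E$ and $\phi$, and take $f^i=0$. Put $m'=\min(m,N)$, $\omega=8\pi N/m'$ and
\[
h_i(\tau)=\frac{\tau^3}{34\,\omega^3}\cos\Big(\omega\tau-\frac{2\pi i}{m'}\Big),\qquad i\in\mathcal J.
\]
Then $h_i$, $h_i'$ and $h_i''$ vanish at $0$, and $|h_i'''|\le1$ on $[0,1]$.

For the first jump let $\rho^i=1+\sigma h_i'''(y)$. For the second jump let $\rho^1=1+\sigma$, and $\rho^i=1-\sigma$ for $i\ge2$. For later jumps let $\rho^i=1$. If $\sigma_1=\sigma_2=1$, the terminal reward is $-y_1$ for a history of length two and $1$ for a history of length three. In all other cases it is $0$.

All total intensities equal $1$. So $u_\tau(x)=\mathrm e^\tau v_{1-\tau}(x)$ solves
\[
\partial_\tau u_\tau(x)=\max_i\int_E\rho^i\,u_\tau(x\oplus e)\,\phi(de),\qquad u_0=\xi.
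\]
On histories with $\sigma_1=\sigma_2=1$, the solution is $0$ at length at least four, $1$ at length three, and $\tau-y_1$ at length two. It vanishes on the other histories of length at least two. At length one it is therefore $\frac12((\tau-y_1)^+)^2\ind_{\{\sigma_1=1\}}$. By Taylor's formula,
\[
H^i_{1-\tau}(\varnothing)=\tfrac12\mathrm e^{-\tau}h_i(\tau)+\text{a term independent of }i.
\]
Divide $\tau\in(1/2,1)$ into $N$ equal blocks. In each block the phase $\omega\tau$ covers an arc of length $4\pi/m'\le2\pi$. For any fixed $i$, on at least a quarter of the block the phase is at distance at least $3\pi/(2m')$ from $2\pi i/m'$, modulo $2\pi$. On the other hand, it is always within $\pi/m'$ of some $2\pi j/m'$. Since
\[
\cos\frac\pi{m'}-\cos\frac{3\pi}{2m'}\ge\frac c{(m')^2},
\]
the blocks have size at least $cN^{-1}\omega^{-3}(m')^{-2}$. This is a constant multiple of $m'N^{-4}=r(N)/N$.
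\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In each class $\pi(\eps)/\eps\ge1$, and $r(N)/N\ge\eps$ holds exactly when $N\le\pi(\eps)/\eps$.

(i) Apply Lemma \ref{blocks} to the model of Proposition \ref{examples} with $N=\lfloor\pi(\eps)/\eps\rfloor$.

(ii) Take $N=2n$. Lemma \ref{blocks} and \eqref{doubling} give $V^*-V^{i,n}\ge c\,r(n)$ for every constant cost. By Theorem \ref{main}, $V^*-V^i\le c\,r(n)/2$ when this cost is positive and small enough.

(iii) Add a preliminary jump, with $\rho^i=1$ and no rewards before it. Its mark is an integer $l\ge2$, drawn with probability proportional to $l^{-2}$. After it, run the model with $N=2^l$ on the rest of the history. Equation \eqref{bellman} at a history involves only its extensions. Hence the regrets after the preliminary jump are those of that model.

Fix $l$. Consider the event that $T_1\le1/4$, the first mark is $l$, $T_2>1$, and the corresponding event $B$ occurs. On it $L^a_{0,1}=1$, and its probability is at least $cl^{-2}$. In each construction at least half of the blocks lie in $(1/4,1)$. As in Lemma \ref{blocks},
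\[
V^*-V^i\ge c\,l^{-2}N\min\big(\eps,r(N)/N\big).
\]
Choose the least $l\ge2$ with $N=2^l\ge\pi(\eps)/\eps$. Then $N\le4\pi(\eps)/\eps$, so $r(N)/N\ge\eps/256$. Moreover $l$ is at most a constant multiple of $\log(2/\eps)$. The claim follows.
\end{proof}

\appendix
\section{Following an upper envelope with few switches}

The maximum of $m$ parabolas has at most $2m-1$ pieces, because no two of them can alternate four times \cite{DS}. Functions that are only close to parabolas may alternate arbitrarily often. We show that their maximum can still be followed accurately with $O(m)$ pieces, and then subdivide. The subdivision by length and by mass is the usual one in adaptive piecewise polynomial approximation \cite{BS}.

\begin{teo}\label{envelope}
Let $H^1,\dots,H^m$ be continuous functions on $[0,1]$. Let $\mu$ be a measure on $(0,1)$ with mass $0<\|\mu\|<\infty$, such that $\pm(H^i)'''\le\mu$ in the sense of distributions for every $i$. For every integer $k\ge m$ there is a right-continuous step function $b:[0,1)\to\{1,\dots,m\}$, with at most $16k$ pieces, such that
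\[
\max_iH^i(t)-H^{b(t)}(t)\le18\,\|\mu\|\,\frac m{k^3}\qquad\text{for all }t\in[0,1).
\]
\end{teo}

We start with a smooth setting, which is in force in the next two lemmas. There are at most $m$ functions $H^i$, pairwise distinct and real analytic on $\mathbb R$. The measure $\mu$ has a positive continuous density that dominates every $|(H^i)'''|$. Fix a compact interval $I$ and put $G=\max_iH^i$.

Two of the functions agree at only finitely many points of $I$. At any other $t\in I$, we say that $i$ \emph{leads} if $H^i(t)=G(t)$. A \emph{change from $i$ to $j$} is an interior point $t$ such that $i$ leads just before $t$ and $j\ne i$ leads just after $t$. Its \emph{kink} is
\[
\kappa(t)=(H^j-H^i)'(t)\ge0.
\]
The change is \emph{recurrent} if $j$ leads at some point $t^-<t$ of $I$ and $i$ leads at some point $t^+>t$ of $I$.

Suppose that $i\ne j$ lead alternately at four increasing points of an interval $J\subset I$. Then $H^i-H^j$ has three zeros in $J$. By Rolle's theorem its second derivative vanishes somewhere in $J$, and therefore
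\begin{equation}\label{alt}
|(H^i-H^j)''|\le2\mu(J)\quad\text{on }J.
\end{equation}

The following bound depends neither on $m$ nor on the size of the second derivatives.

\begin{lemma}\label{kinks}
The kinks of the recurrent changes in $I$ sum to at most $16\,|I|\,\mu(I)$.
\end{lemma}

\begin{proof}
Bisect $I$ repeatedly into two closed intervals of equal $\mu$-mass. For each recurrent change $t$, fix points $t^-$ and $t^+$. Assign $t$ to the smallest interval $J$ of this family that contains $[t^-,t^+]$. The bisection point $y$ of $J$ then lies in $(t^-,t^+)$.

Fix $J$, and let $\mathcal R$ be the set of changes $t\le y$ assigned to it. We claim that for every $t\in\mathcal R$
\begin{equation}\label{carleson}
\sum_{s\in\mathcal R\cap(t^-,t]}\kappa(s)\le4\mu(J)\,(t-t^-).
\end{equation}
Let $j$ be the leader just after $t$. Let $s\in\mathcal R\cap(t^-,t]$ be a change from $i_s$ to $j_s$. The indices $j,i_s,j,i_s$ lead at four increasing points of $J$, namely at $t^-$, just before $s$, just after $t$, and at $s^+$. Here we use $s^+>y\ge t$. So either $i_s=j$, or \eqref{alt} applies to this pair. The indices $j_s,i_s,j_s,i_s$ lead at $s^-$, just before $s$, just after $s$, and at $s^+$. So \eqref{alt} applies to that pair as well.

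Let $\mathcal B$ be the set of all these indices $i_s$ and $j_s$. It contains $j=j_t$. We have shown that $|(H^l-H^j)''|\le4\mu(J)$ on $J$ for every $l\in\mathcal B$. Consider
\[
F=\max_{l\in\mathcal B}\,(H^l-H^j).
\]
This function vanishes just after $t^-$ and just after $t$, since $j$ leads there. Off a finite set, $F''\ge-4\mu(J)$, and all jumps of $F'$ are nonnegative. Near each $s\in\mathcal R\cap(t^-,t]$ we have $F=G-H^j$, so $F'$ jumps by $\kappa(s)$ at $s$. Integrating $F''$ over $(t^-,t]$ gives
\[
0\ge-4\mu(J)(t-t^-)+\sum_{s\in\mathcal R\cap(t^-,t]}\kappa(s),
\]
which is \eqref{carleson}.

Apply \eqref{carleson} to the largest element of $\mathcal R$, then to the largest element not yet covered, and so on. The intervals $(t^-,t]$ obtained in this way are disjoint and lie in $J$. Thus $\sum_{\mathcal R}\kappa\le4|J|\mu(J)$. Reversing time preserves recurrence and kinks, and gives the same bound for the changes $t>y$ assigned to $J$.

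The intervals of generation $g$ have mass $2^{-g}\mu(I)$ each, and total length $|I|$. The whole sum is therefore at most $8\sum_{g\ge0}2^{-g}|I|\mu(I)=16|I|\mu(I)$.
\end{proof}

\begin{lemma}\label{local}
The interval $I$ can be cut into at most $4m$ pieces such that, on each piece, some index $i$ satisfies $G-H^i\le17\,|I|^2\mu(I)/m^2$.
\end{lemma}

\begin{proof}
Make three families of cuts. First, for each index that leads somewhere, cut at the infimum and at the supremum of the set where it leads. Second, cut $I$ into $m$ equal parts. Third, run through the recurrent changes from left to right, adding up their kinks. Whenever the sum exceeds $16|I|\mu(I)/m$, cut at the current change and restart from zero. By Lemma \ref{kinks} this happens fewer than $m$ times. In all there are at most $4m$ pieces.

Let $(s,u)$ be the interior of a piece. Because of the first family of cuts, an index that leads somewhere in $(s,u)$ leads both before and after any given point of $(s,u)$. This has two consequences. Every change in $(s,u)$ is recurrent, so the kinks there sum to at most $16|I|\mu(I)/m$. Also, any two indices that lead in $(s,u)$ alternate four times in $I$, so they satisfy \eqref{alt} with $J=I$.

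Let $i$ be the leader just after $s$. The function $G-H^i$ vanishes just after $s$. On $(s,u)$ its second derivative is at most $2\mu(I)$ away from the changes, and its first derivative jumps by the kinks. Since $u-s\le|I|/m$, on $[s,u]$ we get
\[
G-H^i\le\mu(I)(u-s)^2+\frac{16|I|\mu(I)}m(u-s)\le\frac{17|I|^2\mu(I)}{m^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{envelope}]
Each $\sigma^i=(H^i)'''$ is a signed measure with $|\sigma^i|\le\mu$. Hence $H^i(t)$ equals a polynomial of degree at most two plus
\[
\tfrac12\int_{(0,1)}\big((t-y)^+\big)^2\,\sigma^i(dy).
\]
This formula extends $H^i$ to $\mathbb R$. Convolve these extensions and $\mu$ with a Gaussian density. Choose its variance so small that each $H^i$ changes by at most $\|\mu\|m/(2k^3)$ on $[0,1]$. After discarding duplicate functions we are in the smooth setting, and the new measure still has mass $\|\mu\|$.

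Put $Q=\lceil k/m\rceil\le2k/m$. Cut $[0,1]$ into at most $2Q$ intervals, each of length at most $1/Q$ and mass at most $\|\mu\|/Q$. Apply Lemma \ref{local} to each of them. We obtain at most $8mQ\le16k$ pieces, with error at most
\[
\frac{17\|\mu\|}{Q^3m^2}\le17\,\|\mu\|\,\frac m{k^3}.
\]
Returning to the original functions adds at most $\|\mu\|m/k^3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJ} G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations. \emph{Math. Comp.} 76 (2007).
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W^\alpha_p$. \emph{Mat. Sb.} 73 (1967).
\bibitem{BJK} I. H. Biswas, E. R. Jakobsen and K. H. Karlsen. Difference-quadrature schemes for nonlinear degenerate parabolic integro-PDE. \emph{SIAM J. Numer. Anal.} 48 (2010).
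\bibitem{Bre} P. Br\'emaud. \emph{Point Processes and Queues}. Springer, 1981.
\bibitem{CGPT} M. Caponigro, R. Ghezzi, B. Piccoli and E. Tr\'elat. Regularization of chattering phenomena via bounded variation controls. arXiv:1303.5796.
\bibitem{CE} I. Capuzzo Dolcetta and L. C. Evans. Optimal switching for ordinary differential equations. \emph{SIAM J. Control Optim.} 22 (1984).
\bibitem{CL} R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. \emph{Appl. Math. Finance} 15 (2008).
\bibitem{CF} F. Confortola and M. Fuhrman. Backward stochastic differential equations and optimal control of marked point processes. \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{DS} H. Davenport and A. Schinzel. A combinatorial problem connected with differential equations. \emph{Amer. J. Math.} 87 (1965).
\bibitem{Dix} A. Dixit. Analytical approximations in models of hysteresis. \emph{Rev. Econom. Stud.} 58 (1991).
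\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{EF} L. C. Evans and A. Friedman. Optimal stochastic switching and the Dirichlet problem for the Bellman equation. \emph{Trans. Amer. Math. Soc.} 253 (1979).
\bibitem{FRSZ} J. Fearnley, M. Rabe, S. Schewe and L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.
\bibitem{For} N. Foresta. Optimal switching problem for marked point process and systems of reflected BSDE. arXiv:1710.08506.
\bibitem{HZ} S. Hamad\`ene and J. Zhang. Switching problem and related system of reflected backward SDEs. \emph{Stochastic Process. Appl.} 120 (2010).
\bibitem{HJ} B. Hanouzet and J.-L. Joly. Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris} 286 (1978).
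\bibitem{HT} Y. Hu and S. Tang. Multi-dimensional BSDE with oblique reflection and optimal switching. \emph{Probab. Theory Related Fields} 147 (2010).
\bibitem{Jac} J. Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975).
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Mil} B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. \emph{SIAM J. Control} 6 (1968).
\bibitem{Zho} T. Zhong. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.
\end{thebibliography}

\end{document}
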